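# Threshold Circuits Characterize the Expressivity of Multi-Head Attention at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viswanathan et al. (2026) asked which classical measure of Boolean complexity is captured by the number of heads in one attention layer. We give an answer for all Boolean functions, provided that bits of precision are counted along with heads. The measure is the size of a threshold-of-majority circuit. On $n$ bits, a circuit of size $s$ is computed by $(n+1)s$ heads. Conversely, $H$ heads with arbitrary real weights, whose sum loses at most $p$ bits to cancellation, are computed by a circuit of size $H\cdot(np)^{O(\log\log np)}$. A second characterization, by signs of low-rank tensors, has polynomial overhead in both directions. The circuit correspondence extends to every fixed depth: padded attention-only transformers with $L$ layers are equivalent, up to a $\log\log$ factor in the exponent of the size, to threshold circuits of depth exactly $2L$ with large weights only at the top. At polynomial size, these transformers lie between $\mathsf{TC}^0_{2L}$ and $\mathsf{TC}^0_{2L+1}$. The main tool is an interpolation identity that removes high-precision weights without adding a level of gates.

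**Keywords:** multi-head attention, expressivity, head complexity, threshold circuits, tensor rank.

## 1 Introduction

Interpretability experiments often ask whether a feature becomes linearly decodable after a given attention layer. To read such an experiment, one needs to know which features the layer could have produced. For Boolean inputs this is a question in complexity theory, and a useful answer would identify attention with a model whose abilities and limits are already understood.

Viswanathan et al. (2026) posed this problem through the *head complexity* $H^*(f)$, the fewest heads with which one layer and a linear readout compute $f$. Their problem statement asks for a known invariant that controls $H^*(f)$. They proved that threshold degree does so for symmetric functions, and gave a ten-bit function on which the two measures differ.

**Related work.** Hsu (2026) and Hsu and Xu (2026) bound head counts through polynomial degree. Rajaraman et al. (2026) show that most functions need $\Omega(2^n/n^2)$ heads, so a general characterization cannot be a degree. For several layers, transformers are known to lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025) and, with padding, to capture it (Merrill and Sabharwal, 2025; Svete et al., 2026). Those equivalences take the union over all constant depths and do not identify the power of a given number of layers. Appendix B discusses the closest results for feed-forward networks and credits the techniques we use.

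We therefore address the following question, first for one layer and then for any fixed number:

> Which classical circuits compute the same Boolean functions as $L$ layers of attention, at comparable size?

## 2 Research Result

**Setup.** We begin with the model of Viswanathan et al. It has $n$ bit tokens, a query token, additive positional embeddings, one softmax attention layer, and a linear threshold readout. By their Theorem 1, the score of an $H$-head model has the form

$$
S(x)=c+\sum_{h=1}^H\phi_h(x),\qquad \phi_h=\frac{N_h}{D_h},\tag{1}
$$

where $N_h,D_h$ are affine and $D_h>0$ on $\{0,1\}^n$. The same theorem realizes, with $H$ heads, every such sum whose denominators have strictly positive slopes.

A real function *sign-represents* $f$ if it is positive exactly on $f^{-1}(1)$. Thus $H^*(f)$ is the least $H$ for which the score of some model sign-represents $f$. Throughout, $n\ge4$, $\log$ has base two, and all models and circuits are nonuniform.

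### 2.1 Characterizing Head Complexity for All Functions

We measure precision by the number of bits lost when the head outputs are added.

**Definition 1 (Stable head complexity).** For an integer $p\ge1$, the score (1) is *$p$-stable* if

$$
|S(x)|\ge 2^{-p}\sum_h|\phi_h(x)|\qquad\text{for every }x.\tag{2}
$$

Let $H_p^*(f)$ be the least number of heads in a $p$-stable representation of $f$. The *attention size* $A(f)$ is the least $s\ge n$ with $H_s^*(f)\le s$.

Condition (2) says that the decision survives any relative error below $2^{-p}$ in each head. It does not bound the dimensions, the logits, or the description length of any weight. Three observations indicate its scope.

- Every representation is $p$-stable for some $p$ once $c$ is lowered slightly. Hence $H^*(f)=\min_pH_p^*(f)$.
- If the coefficients in (1) are $b$-bit integers and $S$ never vanishes, then $|S|\ge1/\prod_hD_h$. So $p=O(H(b+\log n))$ suffices.
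- Multiply the heads of any real model by independent uniform factors from $[1,2]$. The resulting score violates (2) with probability at most $4H2^{n-p}$. To see this, fix $x$, condition on all factors except that of the largest $|\phi_h(x)|$, and take a union bound.

**Definition 2 (Circuit size).** A *threshold gate* computes $\mathbf 1[a\cdot z\ge\theta]$ with arbitrary real weights. A *majority gate* is a threshold gate with integer weights, and has cost $1+\|a\|_1$. Consider layered circuits of depth $d$ with a threshold gate on top and majority gates elsewhere. The size of such a circuit is $n$ plus the total cost of its majority gates. Let $T_d(f)$ be the least size of one computing $f$.

Polynomial $T_2$ defines the classical class $\mathsf{THR}\circ\mathsf{MAJ}$. The class $\mathsf{TC}^0_d$ consists of the families with polynomial-size depth-$d$ circuits made entirely of majority gates.

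**Theorem 1 (One layer and threshold-of-majority circuits).** *For every $f$ and $p$,*

$$
\frac{H^*(f)}{n+1}\ \le\ T_2(f)\ \le\ \bigl(H_p^*(f)+1\bigr)\,(np)^{O(\log\log np)}.
$$

*Moreover, $A(f)\le T_2(f)^{O(1)}$. Consequently,*

$$
A(f)^{\Omega(1)}\le T_2(f)\le A(f)^{O(\log\log A(f))}.
$$

In particular, one attention layer and $\mathsf{THR}\circ\mathsf{MAJ}$ compute the same families at quasi-polynomial size. Appendix D.4 gives the proof.

#### 2.1.1 Why the characterization holds

A majority gate depends on a statistic with few values, so a few heads can interpolate it. The converse is harder because a head's denominator may take $2^n$ values. Rounding its slopes to small integers would introduce an error far larger than $2^{-p}$.

We first split the cube according to the largest active term of the denominator. On each part, the denominator varies by a factor of at most $n+1$. Its reciprocal is therefore close to a polynomial $P(a_0+a\cdot x)$ of degree $O(np)$, where the entries of $a$ are integers of $O(p+\log n)$ bits. We then regard this expression as a polynomial *in the weights* and apply the following identity.

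**Lemma 1 (Interpolation from small points).** *Let $M\ge16$ be an integer, and let $a\in\mathbb Z^k$ satisfy $\|a\|_\infty\le2^M$. There are at most $M^{2\lceil\log\log M\rceil}$ vectors $m\in\mathbb Z^k$ with $\|m\|_\infty<M^{16}$, and integers $\lambda_m$ with $\sum_m|\lambda_m|\le2^{M^{O(1)}}$, such that*

$$
F(a)=\sum_m\lambda_mF(m)
$$

*for every real polynomial $F$ of total degree at most $M$.*

The identity is exact, and its bounds do not depend on $k$. It moves the precision into the coefficients $\lambda_m$, which the top gate absorbs. Each remaining term depends on a linear form with small weights, so it is a combination of majority gates.

**A polynomial characterization.** The $\log\log$ factor disappears if circuits are replaced by tensors. A product $\prod_i g_i(x_i)$ is a rank-one tensor of format $2\times\cdots\times2$.

**Definition 3 (Tensor size).** Let $R(f)$ be the least $s\ge n$ such that $f$ is sign-represented by a real linear combination of at most $s$ products $\prod_i g_i(x_i)$, where each $g_i$ takes integer values in $[-2^s,2^s]$.

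**Theorem 2 (One layer and low-rank tensors).** *For every $f$, $A(f)\le R(f)^{O(1)}$ and $R(f)\le A(f)^{O(1)}$.*

Appendix D.5 gives the proof. The two characterizations let us transfer known results to attention, as shown in Appendix D.6.

**Corollary 1 (Abilities and limits of one layer).**

1. *If $f$ is an intersection, union, or majority of $k$ arbitrary halfspaces, then $H^*(f)\le A(f)\le(nk)^{O(1)}$.*
2. *Negating inputs, or allowing arbitrary embeddings of token–position pairs, changes attention size at most polynomially.*
3. *Always $A(f\oplus g)\le(A(f)A(g))^{O(1)}$. However, some $f,g$ of polynomial attention size have $A(f\wedge g)\ge n^{\Omega(\log n)}$.*
4. *There is a linear-size depth-three AND/OR formula with $A(f)\ge2^{\Omega(n^{1/3})}$. There is a linear-size depth-two circuit of threshold gates with $A(f)\ge2^{\Omega(n^{1/4})}$.*

### 2.2 Exact Circuit Depth for Stacked Layers

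We now stack $L$ attention-only layers and allow input-independent padding tokens before the query. Appendix C specifies the model.

**Definition 4 (Size of a stacked model).** A model has *size at most $s$* if:

- its sequence length, dimensions, and number of heads per layer are at most $s$;
- its real parameters have absolute value at most $2^s$;
- its score satisfies $|S(x)|\ge2^{-s}$ for every $x$.

Let $A_L(f)$ be the least size of an $L$-layer model that sign-represents $f$.

**Theorem 3 (Two circuit levels per layer).** *Fix $L\ge1$. For every $f$,*

$$
A_L(f)^{\Omega(1)}\le T_{2L}(f)\le A_L(f)^{O(\log\log A_L(f))},
$$

*with constants depending only on $L$.*

The two levels correspond to the two nonlinear steps of softmax: exponentiation and division by the total weight. In the first layer, each logit sees at most two bits, so exponentiation needs no level of its own. The readout adds one level, which gives $2L$ in total.

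The size overhead can be made polynomial in either of two ways. Let $\mathsf{ATT}_L$ denote the families with polynomial $A_L$.

**Theorem 4 (Polynomial overhead).** *Fix $L\ge1$.*

1. $\mathsf{TC}^0_{2L}\subseteq\mathsf{ATT}_L\subseteq\mathsf{TC}^0_{2L+1}$.
2. *Suppose that the transformer's readout and the circuit's top gate may each accept a union of intervals, with the number of intervals counted in the size. Then $A_L(f)$ and $T_{2L}(f)$ are polynomially related.*

Appendices D.7 and D.8 prove both theorems.

## 3 Meta-Analysis

### 3.1 Verification

The proofs have not been machine-checked. Theorems 1–4 use two results from the literature: the normal form (1) and the theorem of Goldmann, Håstad and Razborov stated in Appendix D.1. Corollary 1 also uses three published sign-rank bounds.

### 3.2 Significance of result

The proof of Theorem 1 describes the features of an attention layer without any stability assumption. Every head is, to relative error $2^{-p}$, a linear combination of majority gates of total cost $(np)^{O(\log\log np)}$. Every majority gate is exactly a constant plus a sum of heads.

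Theorems 3 and 4 translate questions about a specific number of layers into questions about a specific circuit depth. For example, a superpolynomial lower bound for two layers would imply one for depth-four majority circuits, and would follow from one for depth five.

### 3.3 Limitations

**Unlimited precision.** The bound $H^*(f)\le(n+1)T_2(f)$ is unconditional, but its converse depends on $p$. We have not ruled out that superpolynomial precision saves superpolynomially many heads. The general precision bound of Rajaraman et al. is exponential, so it does not close this gap.

**The iterated logarithm.** We do not know whether the $\log\log$ factor in Theorems 1 and 3 is necessary.

**Scope.** The models have no MLP or layer normalization. The construction for $L\ge2$ uses padding, and our constructions use polynomially many bits of precision.

## 4 Broader Impact

These results can help decide whether a failure of linear decodability is forced by the architecture. They concern representation alone and give no guarantee about what training finds or how a deployed model behaves.

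## A References

- P. Beame, S. Cook, H. J. Hoover (1986). Log depth circuits for division and related problems. *SIAM J. Comput.*
- M. Bun, N. Mande, J. Thaler (2019). Sign-rank can increase under intersection. arXiv:1903.00544.
- A. Chattopadhyay, N. Mande (2018). A short list of equalities induces large sign rank. *FOCS*.
- D. Chiang (2025). Transformers in uniform TC⁰. *TMLR*.
- M. Goldmann, J. Håstad, A. Razborov (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*.
- K. A. Hansen, V. Podolskii (2010). Exact threshold circuits. *CCC*.
- K. A. Hansen, V. Podolskii (2015). Polynomial threshold functions and Boolean threshold circuits. *Information and Computation*.
- D. Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- D. Hsu, M. Xu (2026). Attention-based representations for multi-task computation. arXiv:2608.04243.
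- J. Li, D. Reichman, R. Williams, T. Wu (2026). New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.
- W. Maass, G. Schnitger, E. Sontag (1991). On the computational power of sigmoid versus Boolean threshold circuits. *FOCS*.
- W. Merrill, A. Sabharwal (2023). The parallelism tradeoff: limitations of log-precision transformers. *TACL*.
- W. Merrill, A. Sabharwal (2025). Exact expressive power of transformers with padding. *NeurIPS*.
- S. Muroga, I. Toda, S. Takasu (1961). Theory of majority decision elements. *J. Franklin Institute*.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- A. Razborov, A. Sherstov (2010). The sign-rank of AC⁰. *SIAM J. Comput.*
- N. Saxena (2008). Diagonal circuit identity testing and lower bounds. *ICALP*.
- A. Schönhage, V. Strassen (1971). Schnelle Multiplikation großer Zahlen. *Computing*.
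- K.-Y. Siu, V. Roychowdhury (1994). On optimal depth threshold circuits for multiplication and related problems. *SIAM J. Discrete Math.*
- S. Sukhbaatar, E. Grave, G. Lample, H. Jégou, A. Joulin (2019). Augmenting self-attention with persistent memory. arXiv:1907.01470.
- A. Svete, W. Merrill, R. Cotterell, A. Sabharwal (2026). Revisiting padded transformer expressivity: which architectural choices matter and which don't. arXiv:2605.30523.
- A. Toom (1963). The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Doklady*.
- K. Viswanathan, P. Dimitrov, S. Rocca, S. Sirikonda (2026). Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341.

## B Relation to Earlier Work

**Closest characterizations.** Li et al. (2026, Theorem 1.8) identify $\mathsf{THR}\circ\mathsf{MAJ}$ with depth-two sigmoid networks that have polynomially bounded integer weights. Hansen and Podolskii (2015) identify it with sparse threshold polynomials of polynomial degree over $\{1,2\}^n$. In both models, the bottom linear forms already have small integer coefficients. Maass et al. (1991) give a depth-preserving simulation of sigmoid networks with inverse-polynomial separation, a regime in which rounding suffices. Lemma 1 handles real weights and exponentially small margins together.

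**Embeddings.** Rajaraman et al. simulate $H$ heads with arbitrary token–position embeddings by $O(n^H)$ additive heads. Corollary 1(2) gives $(nHp)^{O(1)}$ heads for $p$-stable models.

**Borrowed techniques.**

- Lemma 1 adapts the evaluation and interpolation of Toom (1963), with the square-root recursion familiar from Schönhage and Strassen (1971).
- Building heads by partial fractions is due to Viswanathan et al. and Rajaraman et al.
- Converting powers of linear forms to products is the duality of Saxena (2008).
- The manipulations of equality gates are standard; see Hansen and Podolskii (2010).
- The Chinese remainder argument follows Beame et al. (1986) and Siu and Roychowdhury (1994).
- Attention to fixed vectors as a substitute for a feed-forward layer appears in Sukhbaatar et al. (2019).

## C Model Details

The sequence consists of the $n$ bit tokens, any number of padding tokens, and the query token. The vector $u_i$ at position $i$ starts as a token embedding plus a positional embedding. Each layer has its own parameters and updates all positions by

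$$
u_i\ \leftarrow\ u_i+\sum_h\sum_{j\in\mathcal I_i}\alpha^{(h)}_{ij}\,W_O^{(h)}W_V^{(h)}u_j .
$$

Here $(\alpha^{(h)}_{ij})_j$ is the softmax of the logits $\langle W_K^{(h)}u_j,W_Q^{(h)}u_i\rangle$. The set $\mathcal I_i$ contains either all positions or all positions up to $i$; the results hold under both conventions. The score is an affine function of the final vector at the query.

In Theorem 4(2), a model of size $s$ accepts when its score lies in a union of at most $s$ intervals. The finite endpoints count as parameters, and the score must stay at distance at least $2^{-s}$ from each of them. The corresponding top gate accepts when a real linear form of its inputs lies in a union of intervals.

## D Proofs of the Main Results

### D.1 Standard Facts

**Fact 1 (Top weights; the argument of Muroga et al., 1961).** Let $F_1,\dots,F_k$ be integer-valued functions on the cube, bounded by $2^b$ with $b\ge1$. Suppose some $c_0+\sum_jc_jF_j$ sign-represents $f$. Then the $c_j$ can be chosen to be integers of absolute value at most $2^{O(k(b+\log k))}$, with the sum at least $1$ on $f^{-1}(1)$ and at most $-1$ elsewhere.

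Indeed, lowering $c_0$ slightly and rescaling shows that these linear inequalities are feasible. A minimal face of their solution set is defined by a system of tight constraints. Solve that system by Cramer's rule and clear the denominator. The same argument applies to a gate that accepts a union of intervals, with the endpoints as further unknowns.

**Fact 2 (Goldmann, Håstad and Razborov, 1992).** A majority gate of cost $w$, applied to threshold gates with arbitrary weights on $k$ Boolean variables, equals a depth-two circuit of majority gates of total cost $(wk)^{O(1)}$.

**Equality gates.** An *equality gate* is $\mathbf 1[m\cdot z=v]$, where $z$ is Boolean and $m,v$ are integral. Its *weight* is $w=\|m\|_1$. We use four properties.

- An equality gate is a difference of two majority gates, each of cost $w+1$.
- A conjunction of literals is an equality gate whose weight is at most its length.
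- Any function of $m\cdot z$ is a combination of $w+1$ equality gates, with its values as coefficients.
- A product of equality gates of weights $w,w'$ is an equality gate of weight at most $w+(w+1)w'$.

For the last property, we may assume the first gate is satisfiable, so that $|m\cdot z-v|\le w$. Then $(m\cdot z-v)+(w+1)(m'\cdot z-v')$ vanishes exactly when both brackets do.

**Reciprocals.** The polynomial $I_{\Delta,d}(y)=\Delta^{-1}\sum_{j=0}^{d-1}(1-y/\Delta)^j$ satisfies

$$
y\,I_{\Delta,d}(y)=1-(1-y/\Delta)^d.\tag{3}
$$

### D.2 Interpolation from Small Points

We prove Lemma 1. Put $B=M^2$ and $u_j=4\cdot2^{2^j}$. Let $J$ be least with $u_J\ge M$. Then $1\le J\le\lceil\log\log M\rceil$ and $\|a\|_\infty<B^{u_J}$.

**One round.** Suppose $1\le j\le J$ and $v\in\mathbb Z^k$ satisfies $\|v\|_\infty<B^{u_j}$. Set

$$
r=\sqrt{u_j}=u_{j-1}/2<M.
$$

Expand each entry of $v$ in base $B^r$, giving every digit the sign of that entry. This writes $v=\sum_{i=0}^{r-1}v_iB^{ri}$ with $v_i\in\mathbb Z^k$ and $\|v_i\|_\infty<B^r$. The curve $\gamma(t)=\sum_{i<r}v_it^i$ passes through $v$ at $t=B^r$.

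If $F$ has degree at most $M$, then $F(\gamma(t))$ has degree at most $M(r-1)<B$. Lagrange interpolation gives

$$
F(v)=\sum_{t=0}^{B-1}\mu_tF(\gamma(t)),\qquad
\mu_t=\prod_{t'\ne t}\frac{B^r-t'}{t-t'}=(-1)^{B-1-t}\binom{B^r}{t}\binom{B^r-t-1}{B-1-t}.
$$

The $\mu_t$ are integers independent of $F$, and $\sum_t|\mu_t|\le B\cdot B^{r(B-1)}\le B^{MB}$. For $0\le t<B$, the new points satisfy

$$
\|\gamma(t)\|_\infty<B^r(1+t)^{r-1}<B^{2r}=B^{u_{j-1}}.
$$

**Iteration.** Apply the round to $a$ with $j=J$, then to every resulting point with $j=J-1$, and so on. After $J$ rounds there are at most $B^J=M^{2J}$ points, with entries below $B^{u_0}=M^{16}$ in absolute value. The absolute values of their coefficients sum to at most $B^{MBJ}=2^{M^{O(1)}}$. ∎

### D.3 Passing Between Heads and Polynomials

**Lemma 2 (From a denominator to polynomials).** *Let $D$ be affine and positive on the cube, and let $p\ge1$. There is a sum $G$ of at most $n+1$ terms $\chi\cdot P(U)$ such that $|DG-1|\le2^{-p-1}$ on the cube. In each term, $\chi$ is a conjunction, $P$ is a real polynomial of degree $O(np)$, and $U$ is affine with integer coefficients of $O(p+\log n)$ bits.*

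*Proof.* Write $D=\beta_0+\sum_i\beta_iy_i$, where each $y_i$ is $x_i$ or $1-x_i$, each $\beta_i\ge0$, and $\beta_0=\min D>0$. Order the variables so that $\beta_1\ge\dots\ge\beta_n$. Let $\nu$ be the number of indices with $\beta_i>\beta_0$, and define

$$
\chi_k=y_k\prod_{i<k}(1-y_i),\quad \sigma_k=\beta_k\quad(1\le k\le\nu),\qquad
\chi_{\nu+1}=\prod_{i\le\nu}(1-y_i),\quad\sigma_{\nu+1}=\beta_0 .
$$

These conjunctions partition the cube. Where $\chi_k=1$, the ratio $D/\sigma_k$ equals

$$
D_k=\Bigl(\beta_0+\sum_{i\ge k}\beta_iy_i\Bigr)\Big/\sigma_k.
$$

All coefficients of $D_k$ lie in $[0,1]$, and one of its terms equals $1$ throughout this part of the cube.

Round each coefficient down to a multiple of $2^{-b}$, where $b=p+1+\lceil\log(n+1)\rceil$, and call the result $\widetilde D_k$. Where $\chi_k=1$, we have $1\le\widetilde D_k\le n+1$ and $1\le D_k/\widetilde D_k\le1+2^{-p-1}$. For $I=I_{n+1,(n+1)(p+1)}$, identity (3) gives $1-2^{-p-1}\le\widetilde D_kI(\widetilde D_k)\le1$ there. Hence

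$$
G=\sum_k\chi_k\,I(\widetilde D_k)/\sigma_k
$$

has the required accuracy. Its terms have the required form with $U=2^b\widetilde D_k$. ∎

**Lemma 3 (From a polynomial to heads).** *Let $b\ge2$ be an integer. Let $u=\sum_{j=1}^ka_jE_j$, where $k\le2^b$ and $|a_j|\le2^b$. Let $P$ have degree at most $b$ and coefficients of absolute value at most $2^b$. Then there are reals $c_h$ and $\rho_{hj}>0$ such that*

$$
\Bigl|P(u)-c_0-\sum_{h=1}^{b(b+1)}\frac{c_h}{1+\sum_j\rho_{hj}E_j}\Bigr|\le2^{-b}\qquad\text{for all }E\in[0,2^b]^k.
$$

*They can be chosen with $\sum_j\rho_{hj}\le1/2$ and with all $|c_h|$ and $1/\rho_{hj}$ at most $2^{O(b^3)}$.*

*Proof.* For $1\le t\le b+1$, put $w_t=u+t\,2^{b+1}\sum_jE_j$. Its coefficients lie in $[1,2^{O(b)}]$, so $0\le w_t\le2^{O(b)}$ and $|P(w_t)|\le2^{O(b^2)}$. Differences of order $b+1$ annihilate $P$, and therefore

$$
P(u)=\sum_{t=1}^{b+1}(-1)^{t+1}\binom{b+1}{t}P(w_t).
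$$

Let $\varepsilon=2^{-Cb^2}$ and $\Pi(w)=\prod_{i=1}^b(1+i\varepsilon w)$. For $w\ge0$ we have $0\le1-1/\Pi(w)\le b^2\varepsilon w$. If the constant $C$ is large, replacing each $P(w_t)$ by $P(w_t)/\Pi(w_t)$ thus changes the sum by at most $2^{-b}$. Partial fractions give

$$
\frac{P(w)}{\Pi(w)}=\kappa_0+\sum_{i=1}^b\frac{\kappa_i}{1+i\varepsilon w},\qquad
\kappa_i=\frac{P(-1/(i\varepsilon))}{\prod_{i'\ne i}(1-i'/i)},\qquad \kappa_0=P(0)-\sum_{i\ge1}\kappa_i .
$$

Since $|1-i'/i|\ge1/b$, all $|\kappa_i|$ are at most $2^{O(b^3)}$. The denominators $1+i\varepsilon w_t$ have positive slopes that satisfy the stated bounds. ∎

### D.4 One Layer and Threshold-of-Majority Circuits

We prove Theorem 1.

**From gates to heads, exactly.** Consider a majority gate with weights $m$, and let $w=\|m\|_1$. The statistic

$$
t(x)=\sum_i(m_i+w+1)x_i
$$

has positive slopes and is congruent to $m\cdot x$ modulo $w+1$. It determines $m\cdot x$, because $m\cdot x$ ranges within $w+1$ consecutive integers. Its values lie in $\{0,\dots,W\}$ for some $W\le(n+1)(w+1)$.

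The functions $1,1/(t+1),\dots,1/(t+W)$ span all ratios $P(t)/\prod_{j=1}^W(t+j)$ with $\deg P\le W$. They therefore span all functions on $\{0,\dots,W\}$. So the gate is exactly a constant plus $W$ heads. Summing over the bottom gates with the top weights gives $H^*(f)\le(n+1)T_2(f)$.

**From gates to heads, stably.** Let $s=T_2(f)$ and choose the top weights by Fact 1. Each bottom gate equals $P(m\cdot x)$, where $P$ interpolates it on $\{-s,\dots,s\}$. This polynomial has degree at most $2s$ and coefficients bounded by $2^{O(s\log s)}$. Apply Lemma 3 with $E=x$ and $b=O(s^2)$ large enough that the total error in the score is at most $1/2$. The result has $s^{O(1)}$ heads, with $|S|\ge1/2$ and $\sum_h|\phi_h|\le2^{s^{O(1)}}$. Hence $A(f)\le s^{O(1)}$.

**From heads to gates.** Take a $p$-stable representation with $H$ heads. Apply Lemma 2 to each denominator, and set $\widetilde S=c+\sum_hN_hG_h$. Then

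$$
|\widetilde S-S|\le2^{-p-1}\sum_h|\phi_h|\le|S|/2,
$$

so $\widetilde S$ also sign-represents $f$. Expand each $N_h$ in $1,x_1,\dots,x_n$ and absorb the variables into the conjunctions. This gives

$$
\widetilde S=c+\sum_{j=1}^{J}\chi_j\,P_j(U_j),\qquad J\le(n+1)^2H,\tag{4}
$$

with terms as in Lemma 2.

Fix a term $\chi P(U)$. Apply Lemma 1, with $M=O(np)$, to the vector of the $n+1$ coefficients of $U$. For every fixed $x$, the value $P(U(x))$ is a polynomial of degree at most $M$ in that vector. Hence

$$
P(U(x))=\sum_{(m_0,m)}\lambda_{(m_0,m)}\,P(m_0+m\cdot x)
$$

holds for all $x$, with the same points and coefficients.

Each summand is a combination of $(np)^{O(1)}$ equality gates of weight $(np)^{O(1)}$. This remains true after multiplication by $\chi$. So $\widetilde S$ is a constant plus a combination of majority gates of total cost $H(np)^{O(\log\log np)}$, and one threshold gate tests its sign. Taking $H,p\le A(f)$ gives the last assertion. ∎

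### D.5 One Layer and Low-Rank Tensors

We prove Theorem 2.

**From heads to products.** Let $s=A(f)$ and start from (4). In a term $\chi P(U)$, absorb the constant of $U$ into $P$, so that $U=\sum_ia_ix_i$. Let $d=\deg P$, and define

$$
e_d(y)=\sum_{j=0}^d\frac{d!}{j!}\,y^j,\qquad F_t(x)=\prod_{i=1}^ne_d(ta_ix_i).
$$

As a polynomial in $t$, $F_t$ has degree at most $nd$. For $j\le d$, its coefficient of $t^j$ is $(d!)^nU^j/j!$. By interpolation, $P(U)$ lies in the span of $F_0,\dots,F_{nd}$. Each $\chi F_t$ is a product of one-bit factors whose values are integers of $s^{O(1)}$ bits. Hence $R(f)\le s^{O(1)}$.

**From products to heads.** Let $s=R(f)$. The expression $\prod_i(g_i(x_i)+t)$ has degree $n$ in $t$. Its value at $t=0$ is therefore a fixed combination of its values at $t=2^s+1,\dots,2^s+n+1$. We may thus use at most $(n+1)s$ products whose factors are positive integers bounded by $2^{s+2}$. Choose their coefficients by Fact 1.

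Each product now equals $g\exp(a\cdot x)$, where $1\le g\le2^{n(s+2)}$ and $|a_i|\le s+2$. On $|y|\le n(s+2)$, a Taylor polynomial of degree $s^{O(1)}$ approximates $e^y$ to any prescribed accuracy of the form $2^{-s^{O(1)}}$. Apply Lemma 3 to these polynomials with $E=x$, choosing the accuracies so that the total error is at most $1/2$. The result has $s^{O(1)}$ heads, with $|S|\ge1/2$ and $\sum_h|\phi_h|\le2^{s^{O(1)}}$. Hence $A(f)\le s^{O(1)}$. ∎

### D.6 Abilities and Limits of One Layer

We prove Corollary 1. Part 1 follows from Fact 2 and Theorem 1.

For part 2, negating inputs does not change $R$. With arbitrary token–position embeddings, each head is still an affine function divided by a positive affine function. The derivation of (4) used nothing more, so both claims follow from the proof of Theorem 2.

For XOR, subtract small constants so that the tensors representing $f$ and $g$ never vanish. The negative of their pointwise product sign-represents $f\oplus g$. Ranks multiply and bit lengths add, so Theorem 2 applies.

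For the lower bounds, split the variables into two sets and view $f$ as a sign matrix. Its *sign-rank* is the least rank of a real matrix with those strict signs, and is at most $R(f)+1$. Theorem 2 then transfers the following bounds.

- Bun et al. (2019, Theorem 1.1) prove sign-rank $n^{\Omega(\log n)}$ for the AND of two disjoint copies of a function $g$. This $g$ is a majority of bits, each selected from a block by a pointer and XORed with another input bit. Each such bit is a sum of polynomially many conjunctions, so $T_2(g)$ and $A(g)$ are polynomial.
- Razborov and Sherstov (2010) prove sign-rank $2^{\Omega(m)}$ for $\bigwedge_{i\le m}\bigvee_{j\le m^2}(x_{ij}\wedge y_{ij})$, which has $n=2m^3$ variables.
- Chattopadhyay and Mande (2018) prove sign-rank $2^{\Omega(n^{1/4})}$ for a function with a linear-size depth-two threshold circuit. ∎

### D.7 From Circuits to Stacked Layers

We show that $A_L(f)\le T_{2L}(f)^{O(1)}$. Take a circuit of size $s$ and depth $2L$. Let $z^{(\ell)}$ be the outputs of level $2\ell-1$. Layer $\ell$ will write an approximation of $z^{(\ell)}$ at the query position.

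**Two levels as one polynomial.** A majority gate with weights $m$ is a polynomial in $m\cdot z$, by interpolation at the integers $v\in[-s,s]$. It is also a polynomial in $2^{m\cdot z}$, by interpolation at the points $2^v$. Both polynomials have degree at most $2s$ and coefficients bounded by $2^{O(s^2)}$.

Use the first form on odd levels and the second on even levels. Every entry of $z^{(\ell)}$ then equals $P(\sum_ja_jE_j)$ for a polynomial $P$, with the following features $E_j$.

- For $\ell=1$, $E_j=x_j$.
- For $\ell\ge2$, $E_j=2^{\,t\,m\cdot z^{(\ell-1)}}$. The index $j$ specifies a gate on level $2\ell-2$, with weights $m$, and an exponent $0\le t\le2s$.

Lemma 3 applies with any $b\ge Cs^2$. It remains to realize $c/(1+\sum_j\rho_jE_j)$ by one head.

**The residual stream.** Use $s(2s+1)$ padding tokens. In each layer after the first, assign one to each index $j$, and give unused tokens $a_j=0$ and $t=0$. Each position carries its one-hot index, its bit (zero for other tokens), and a block of coordinates for each $z^{(\ell)}$. At the query, these blocks start with the constants $c_0$ of Lemma 3.

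Layer $\ell$ writes only to block $\ell$. Keys and values read only the index and the bit, which never change. Updates at other positions therefore do not affect the query.

**A head in the first layer.** Give bit position $j$ the logit $\ln\rho_j+x_j\ln2$ and the value $0$. Let the other positions share the total unnormalized weight $\gamma=1-\sum_j\rho_j\ge1/2$ equally, each with value $c/\gamma$. The output is

$$
\frac{c}{\gamma+\sum_j\rho_j(1+x_j)}=\frac{c}{1+\sum_j\rho_jx_j}.
$$

**A head in a later layer.** Use the query vector $(1,z^{(\ell-1)})$. Give padding token $j$ the key $(\ln\rho_j,\ t\,m\ln2)$ and the value $0$. Give the other $n+1$ positions the key $(-\ln(n+1),0)$ and the value $c$. The output is $c/(1+\sum_j\rho_jE_j)$.

**Errors.** Use the parameter $b_\ell$ of Lemma 3 in layer $\ell$. That layer is $2^{O(b_\ell^3)}$-Lipschitz in block $\ell-1$. The error $\delta_\ell$ in block $\ell$ thus satisfies

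$$
\delta_\ell\le2^{-b_\ell}+2^{O(b_\ell^3)}\delta_{\ell-1},\qquad\delta_0=0.
$$

Choose $b_L=Cs^2$ and $b_{\ell-1}=Cb_\ell^3$ for a large constant $C$. Then $\delta_\ell\le2^{1-b_\ell}$ by induction. Take the readout weights from Fact 1. The error in the score is below $1/2$, and the model has size $s^{O(1)}$ because $L$ is fixed. The same construction works for a top gate that accepts a union of intervals.

This proves the circuit-to-attention directions of Theorems 3 and 4. ∎

### D.8 From Stacked Layers to Circuits

Take an $L$-layer model of size $s$. All constants below may depend on $L$.

**Replacing softmax by exact arithmetic.** All residual entries are bounded by $2^{O(s)}$, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. An error $\delta\le1$ in a layer's parameters, inputs, or attention weights therefore changes its outputs by at most $2^{O(s)}\delta$. Choose $K=Cs$ with $C$ a large integer. We may round all parameters to multiples of $2^{-K}$ and approximate each attention weight to within $2^{-K}$. This moves the score by less than $2^{-s-1}$ and preserves every decision.

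Fix a head and a position, with logits $y_j$. Let $\chi_k$ indicate that $k$ is the first index with the largest logit. Let $P$ be a Taylor polynomial of degree $O(K)$ that approximates the exponential to within $2^{-2K}$ on $[-2K,0]$. Define

$$
E_{jk}=\mathbf 1[y_j-y_k\ge-2K]\,P(y_j-y_k),\qquad D_k=\sum_jE_{jk},\qquad I=I_{2s,\,8sK}.
$$

If $\chi_k=1$, then $|E_{jk}-e^{y_j-y_k}|\le2^{-2K}$ and $D_k\in[1/2,2s]$. By (3), $|D_kI(D_k)-1|\le2^{-2K}$. So $E_{jk}I(D_k)$ is within $O(s2^{-2K})\le2^{-K}$ of the attention weight of $j$. We may thus replace each output coordinate of the head by

$$
\sum_k\chi_k\,N_k\,I(D_k),\qquad N_k=\sum_jE_{jk}V_j,\tag{5}
$$

where $V_j$ is the corresponding coordinate of $W_OW_Vu_j$.

The modified computation has $O(L)$ stages and $s^{O(1)}$ intermediate quantities. Its polynomials have degree $s^{O(1)}$ and rational coefficients of $s^{O(1)}$ bits. Clear denominators stage by stage, using positive factors independent of $x$. All quantities and coefficients then become integers bounded by $2^{s^{O(1)}}$, and every comparison takes the form $X\ge0$ for such an integer $X$.

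**Two simulations.** We run one argument in two versions.

| Version | Modulus $Q$ | Meaning of *small* |
|---|---|---|
| Exact | $0$, so that congruence is equality | at most $s^{O(\log\log s)}$ |
| Modular | the product of the first $s^{O(1)}$ primes | at most $s^{O(1)}$ |

In the modular version, take enough primes that $Q>2|X|$ for every quantity $X$ whose sign is tested, including at the readout. Each prime is at most $s^{O(1)}$.

Let $z$ be a small list of Boolean functions of $x$. Call an integer quantity $X$ *linear in $z$* if

$$
X\equiv a_0+a\cdot z\pmod Q\qquad\text{for all }x,
$$

with integer coefficients bounded by $2^{s^{O(1)}}$.

**Claim 1 (Polynomials).** *Let $X,Y$ be linear in $z$. Let $F$ be an integer polynomial whose degree and coefficient lengths are $s^{O(1)}$. Then $F(X,Y)$ is linear in a small list of small-weight equality gates on $z$.*

*Proof.* In the exact version, apply Lemma 1 with $M=s^{O(1)}$ to the concatenated coefficient vectors of $X$ and $Y$. This writes $F(X,Y)$ as an integer combination of a small number of terms $F(m_0+m\cdot z,\ m_0'+m'\cdot z)$, in which both forms have small weight. Expand each term over the pairs of values of the two forms, and merge each pair of equality gates. The resulting coefficients are integers bounded by $2^{s^{O(1)}}$.

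In the modular version, reduce the coefficients of $X$ and $Y$ modulo a prime $\pi\mid Q$. The residue of $F(X,Y)$ modulo $\pi$ is then a function of two small-weight forms, and we expand it in the same way. Multiply the expansion by the integer in $[0,Q)$ that is $1$ modulo $\pi$ and $0$ modulo the other primes. Summing over $\pi$ gives the claim. ∎

The parameter $M$ depends only on degrees and coefficient lengths, and not on the length of $z$. A constant number of applications therefore keeps all sizes small.

**Claim 2 (Comparisons).** *Let $X$ be linear in $z$, with $|X|<Q/2$ in the modular version. Then $\mathbf 1[X\ge0]$ equals a signed sum of a small number of threshold gates on $z$, all with the same weight vector.*

*Proof.* In the exact version, one gate suffices. In the modular version, reduce the coefficients into $[0,Q)$. If $z$ has length $r$, then $a_0+a\cdot z\in[0,(r+1)Q)$, and

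$$
\mathbf 1[X\ge0]=\sum_{j=0}^{r}\Bigl(\mathbf 1[a_0+a\cdot z\ge jQ]-\mathbf 1[a_0+a\cdot z\ge jQ+Q/2]\Bigr).\tag{6}
$$

∎

We also need that a threshold gate times an equality gate is a difference of two threshold gates. For $\Lambda>\max_z|a\cdot z-\theta|$,

$$
\mathbf 1[a\cdot z\ge\theta]\,\mathbf 1[m\cdot z=v]=\mathbf 1[\Lambda(m\cdot z-v)+a\cdot z\ge\theta]-\mathbf 1[m\cdot z\ge v+1].\tag{7}
$$

**The induction.** We build a circuit with small-weight equality gates on odd levels and arbitrary threshold gates on even levels. Each level has a small number of gates. We show that, after layer $\ell$, every residual entry is linear in the gates of level $2\ell-1$.

*The first layer.* Fix the attending position $i$ and an index $k$ in (5). Split into at most four cases according to the bits, if any, at positions $i$ and $k$. Within a case, each of $y_j-y_k$, $E_{jk}$ and $V_j$ depends only on the bit at position $j$. So $N_k$ and $D_k$ agree there with integer affine functions of $x$. Likewise, $\chi_k$ times the indicator of the case is a conjunction or zero.

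Apply Claim 1 with $z=x$ to these affine functions and the polynomial $N\cdot I(D)$. Merge the conjunction into each resulting gate. The incoming residual entries are linear in the gates $\mathbf 1[x_j=1]$. This proves the statement for $\ell=1$.

*A later layer: the even level.* Let $z$ list the gates on level $2\ell-1$. Add their pairwise products, which are small-weight equality gates on the same level. All logits and values of layer $\ell+1$ are now linear in $z$.

By Claim 1, $P(y_j-y_k)$ and $P(y_j-y_k)V_j$ are linear in equality gates on $z$. By Claim 2 and (7), $E_{jk}$ and $E_{jk}V_j$ are then linear in a small list $g$ of threshold gates on $z$. The same holds for their sums $D_k$ and $N_k$. Add to $g$ a copy of each entry of $z$, and the gates that Claim 2 supplies for the comparisons defining each $\chi_k$. This list is level $2\ell$.

*A later layer: the odd level.* The indicator $\chi_k$ says that all of its comparisons hold. The number that hold is a signed sum of a small number of entries of $g$. Hence $\chi_k$ is a small-weight equality gate on $g$.

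By Claim 1, $N_kI(D_k)$ is linear in small-weight equality gates on $g$. Merging $\chi_k$ into these gates handles (5), and the copies of $z$ handle the residual connection. This gives level $2\ell+1$ and completes the induction.

**Removing the large weights.** Replace each equality gate by a difference of two majority gates, and absorb the subtraction into the gates that read it. For $1\le\ell<L$, each gate on level $2\ell+1$ is now a majority gate of threshold gates on the outputs of level $2\ell-1$. Apply Fact 2 to each of them. We obtain $2L-1$ levels of majority gates, of small total cost, such that the scaled score is linear in the last level.

**The readout.** In the exact version, one threshold gate tests the sign of the score. Thus $T_{2L}(f)\le s^{O(\log\log s)}$, which completes Theorem 3.

In the modular version, (6) expresses $f$ as a signed sum of polynomially many threshold gates on the last level. Since this sum takes only the values $0$ and $1$, it equals a majority gate of those threshold gates. Fact 2 converts it to two levels of majority gates. The total depth is $2L+1$ and the size is polynomial, which completes Theorem 4(1).

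Finally, (6) shows that comparing the score with any fixed endpoint tests whether $a\cdot z$ lies in a union of polynomially many intervals. Changing the endpoint changes only $a_0$. So any readout with at most $s$ intervals becomes a single top gate with $s^{O(1)}$ intervals. The circuit has depth $2L$ and polynomial size, which completes Theorem 4(2). ∎
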